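# On the Distance from Calibration When the Total Is Predictable

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal calibration distance on $T$ adversarial bits is $\Theta(\sqrt T)$, yet Qiao and Zheng (COLT 2024) found that it is only polylogarithmic on random bits. We show that this drop does not require randomness. It is enough that the *number of ones* still to come can be estimated.

Suppose that, whenever $n$ steps remain, an otherwise unrestricted adversary must reveal this number up to an error bar of width $U(n)$. Under a mild regularity condition on $U$, we prove that the optimal calibration distance is
$$\Theta\Big(\sum_{n\le T}U(n)\,n^{-3/2}\Big)\pm O(\log T).$$
Sufficiently wide bars of order $\sqrt n$ give $\Theta(\log T)$, and bars of width $n^H$ with $1/2<H\le1$ give $\Theta(T^{H-1/2})$. Knowing the grand total to within $u\gg\log^2T$ gives $\Theta(\sqrt u)$.

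We also show that the optimal calibration distance on fair random bits is $(\frac12+o(1))\ln T$. If an adversary may tilt each bit by $\delta$, it becomes $\Theta(\delta\sqrt T+\log T)$.

## 1 Introduction

In sequential binary prediction [FV98], a forecaster and an adversary play for a known number $T\ge2$ of steps. In step $t$ they simultaneously choose a prediction $p_t\in[0,1]$ and an outcome $x_t\in\{0,1\}$. Both players see the past and may randomize. A vector $q\in[0,1]^T$ is *calibrated* for $x$ if $\sum_{t:q_t=v}(x_t-v)=0$ for every $v$. The forecaster pays the *calibration distance* [BGHN23, QZ24]
$$\mathsf{CalDist}(x,p):=\min\{\|p-q\|_1: q\text{ is calibrated for }x\}.$$

Two very different rates are known. Against an adversary, the optimal expected distance is $\Theta(\sqrt T)$ [QZ24, ACRS25, JG26]. On fair coin flips, reporting the true probability also costs $\Theta(\sqrt T)$, but a strategic forecaster pays only $O(\log^{3/2}T)$ [QZ24].

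Coin flips differ from adversarial bits in many ways. They ignore the forecaster, their conditional probabilities are known, and every long stretch of them is balanced. We keep a single, much weaker property and ask what it is worth.

**Question 1.** *Suppose that the outcomes are adversarial, but the forecaster is told approximately how many of the remaining outcomes are ones. How does the optimal calibration distance depend on the accuracy of this information?*

An exact total makes the problem trivial, since predicting the overall frequency is calibrated. If the total is known to within $u$, the same strategy may lose $\Omega(u)$. For coin flips $u\approx\sqrt T$, so this observation does not explain the polylogarithmic rate.

**Question 2.** *What is the exact cost of random bits, and how quickly does it grow under adversarial interference?*

### 1.1 Overview of Our Results

**The error-bar game.** A *profile* is a nondecreasing function $U:[T]\to[0,\infty)$ such that $U(n)/n$ is nonincreasing and $U(1)\le1$. Before step $t$, when $n=T-t+1$ steps remain, the adversary announces a closed interval $I_t\subseteq[0,n]$ of length at most $U(n)$. The interval is *correct* if it contains $x_t+\dots+x_T$.

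The adversary must keep all its intervals correct and is otherwise free. It may react to past predictions, or output all its ones before any zero. Let $\mathsf{Val}(U)$ be the minimax expected calibration distance, and put
$$\Phi(U):=\sum_{n=1}^T\frac{U(n)}{n^{3/2}}.$$

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every $T$ and every profile $U$,*
$$c\,\Phi(U)-C\log T\;\le\;\mathsf{Val}(U)\;\le\;C\,\Phi(U)+C\log T.$$
*The upper bound is attained by one forecaster, which does not know $U$ and takes constant time per step.*

Consequently, there is a universal $K$ such that $\mathsf{Val}(U)=\Theta(\Phi(U))$ whenever $T$ is large and $U(n)\ge\min\{n,K\sqrt n\}$ for all $n$. Here are some instances of the theorem, for large $T$.

| Width $U(n)$ | Optimal calibration distance |
|---|---|
| $n$ (no information) | $\Theta(\sqrt T)$ |
| $n^H$, for fixed $1/2<H<1$ | $\Theta(T^{H-1/2})$ |
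| $\min\{n,K\sqrt n\}$ | $\Theta(\log T)$ |
| $\min\{n,u\}$, for $\log^2T\ll u\le T$ | $\Theta(\sqrt u)$ |

The last row also holds if the forecaster receives just one interval of length $u$, at the start. It can compute the later intervals by subtracting the outcomes it has seen.

**Random and nearly random bits.** On fair bits we determine the leading constant.

**Theorem 2.** *On $T$ independent fair bits, the optimal expected calibration distance lies between $\frac12\ln T-2\ln\ln T-O(1)$ and $\frac12\ln T+O(1)$.*

Following Santha and Vazirani [SV86], call an adversary a *$\delta$-source* if each $x_t$, given the earlier outcomes and predictions, has mean in $[\frac12-\delta,\frac12+\delta]$. The forecaster knows $\delta$ but receives no intervals.

**Theorem 3.** *Uniformly in $\delta\in[0,\frac12]$, the minimax expected calibration distance against $\delta$-sources is $\Theta(\delta\sqrt T+\log T)$.*

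Interference that is rare but arbitrary costs only the square root of its size.

**Theorem 4.** *Suppose that $T$ independent bits with known means are drawn, and an adversary who sees all of them may change up to $\kappa$ of them during play, where $2\le\kappa\le T$. A forecaster who knows $\kappa$ can achieve expected calibration distance $O(\sqrt\kappa+\log^{3/2}T)$. For fair bits, $\Omega(\sqrt\kappa+\log T)$ is unavoidable.*

### 1.2 Related Work

**Calibration distance.** The measure originates with Błasiok, Gopalan, Hu and Nakkiran [BGHN23]. In the sequential setting, Qiao and Zheng [QZ24] proved bounds of $O(\sqrt T)$ and $\Omega(T^{1/3})$. An explicit deterministic forecaster followed in [ACRS25], and Ji and Gu [JG26] proved the matching $\Omega(\sqrt T)$ bound. These results form the first row of the table. Offline computation and rounding are studied in [Qiao26, WY26].

**Independent outcomes.** Haghtalab, Qiao, Yang and Zhao [HQYZ24] extended the $O(\log^{3/2}T)$ bound of [QZ24] to every known product distribution. This is the uncorrupted case of Theorem 4. We are not aware of earlier tight bounds for fair bits or for the intermediate models above.

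**Hints.** In online recalibration [KE17, HTY26], a hint concerns the next outcome, and the forecaster must preserve its accuracy. Our hints concern only a sum of future outcomes.

**Borrowed techniques.** The rounds of geometrically decreasing length, each ending when the accumulated bias returns to zero, come from [QZ24, HQYZ24]. Unbiased rounding to a grid comes from [KF08]. Our feedback rule is a form of constant-step gradient descent, whose debiasing effect is studied in [AJT25]. Moving the outcome mean with the forecaster's residual, and detecting the damage with an affine test, is the idea of [JG26]. Lemmas 8 and 9 recast that idea so that it can be applied repeatedly under a constraint on the total.

### 1.3 Organization of the Paper

Section 2 collects the tools. Section 3 explains the arguments, and Section 4 lists what remains open. Sections 5 and 6 prove the upper bounds, and Section 7 proves the lower bounds.

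## 2 Preliminaries

The *residual* is $S_t:=\sum_{s\le t}(x_s-p_s)$. Let $\mathcal F$ be the set of $1$-Lipschitz functions $[0,1]\to[-1,1]$. The *smooth calibration error* [KF08] is
$$\mathsf{smCE}(x,p):=\sup_{f\in\mathcal F}\sum_t f(p_t)(x_t-p_t).$$
The only result on calibration that we import combines [BGHN23, Theorem 7.3] with [QZ24, Theorem 2].

**Lemma 1.** *There is a universal $C_0$ such that, for all $x$ and $p$,*
$$\tfrac12\,\mathsf{smCE}(x,p)\le\mathsf{CalDist}(x,p)\le C_0\big(\mathsf{smCE}(x,p)+|\{p_1,\dots,p_T\}|\big).$$

The following facts are checked in Appendix A.

**Lemma 2.** *We have $|S_T|\le\mathsf{CalDist}(x,p)\le T$. The calibration distance is subadditive under concatenation, and flipping one outcome changes it by at most $1$.*

## 3 Proof Overview

### 3.1 Forecasting with Error Bars

With $n$ steps left, the error bar confines the mean of the remaining outcomes to a window of width $w\approx U(n)/n$. If the forecaster predicts slightly above this window, a positive residual must return to zero before the game ends. The difficulty is in getting to that prediction. An adversary can build a residual of order $n$, and shifting the prediction by $w$ at that point costs about $wn=U(n)$.

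We therefore make the prediction a fixed function of the residual. It rises across the window as the residual rises from $0$ to about $\sqrt n$, and is constant outside that range. Then $\sum_tf(p_t)(x_t-p_t)$ is a Riemann sum for an integral in the variable $S$. Every excursion of the residual cancels itself, however large it is, up to a discretization error of $w/\sqrt n$ per step.

When the time comes to remove the residual, either it is at most $\sqrt n$, or the prediction is already at the correct end of the window. A round thus costs $O(w\sqrt n)=O(U(n)/\sqrt n)$. Summing over geometrically decreasing $n$ gives $\Phi(U)$.

### 3.2 The Lower Bound

Suppose that $x_t$ has conditional mean $\mu_t$. Summation by parts shows that the adversary earns $(\mu_{t+1}-\mu_t)S_t$ whenever it moves the mean. Within $m$ steps, movements confined to a range of size $\eta$ can earn $\Omega(\eta\sqrt m)$ against any forecaster.

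To keep its promises, our adversary draws without replacement from an urn. It moves the mean by altering the contents of the urn, within the slack that the error bars allow. Drawing without replacement loses $O(\log T)$ in total, while the alterations earn $\Omega(\Phi(U))-O(1)$.

### 3.3 The Constant for Random Bits

On fair bits, the forecaster spreads its residual evenly over the remaining $n$ steps by predicting $\frac12+S/n$. This is the classical control that turns Brownian motion into a Brownian bridge. The squared offsets from $\frac12$ sum to about $\frac14\ln T$. Repairing the predictions moves both ones and zeros, which doubles this cost. To avoid losing a constant per scale to rounding, we use each prediction $j/m$ exactly $m$ times in a row.

## 4 Discussion and Open Problems

**What a small distance certifies.** A forecaster with $\sqrt n$-accurate estimates of the totals obtains a logarithmic score without knowing anything about individual steps. A small calibration distance is therefore not, by itself, evidence of step-by-step predictive skill.

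**Narrow error bars.** When $\Phi(U)$ is below a constant multiple of $\log T$, Theorem 1 gives only $\mathsf{Val}(U)=O(\log T)$. We do not know the exact order for $U(n)=n^H$ with $0<H<1/2$.

**Untrusted estimates.** Proposition 3 allows incorrect intervals, but charges the whole remaining horizon for each. Can one adapt to point estimates of unknown accuracy?

**More outcomes.** Our forecaster relies on the fact that a scalar residual cannot change sign without passing near zero. It is open what estimates of the totals are worth with three or more outcomes.

## 5 Proof of the Upper Bound

The forecaster plays in rounds. Within a round, steps are indexed by $i=1,2,\dots$.

> **Algorithm 1 (one round).** Suppose that $n\ge5$ steps remain and the announced interval is $[\alpha n,\beta n]$. Exchanging the roles of $0$ and $1$ if necessary, assume $\alpha+\beta\le1$.
>
> 1. Set $w=\beta-\alpha+1/\sqrt n$, $\;a=\max\{\alpha-w,0\}$ and $b=\min\{\beta+w,1\}$.
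> 2. Set $\lambda=(b-a)/\sqrt n$ if $a>0$, and $\lambda=1/\sqrt n$ if $a=0$. Let $\varphi(s)$ be $a+\lambda s$ clipped to $[a,b]$.
> 3. The *intended* predictions $r_i$ have residual $R_i=\sum_{j\le i}(x_j-r_j)$. For $i\le m:=\lfloor n/3\rfloor$, use $r_i=\varphi(R_{i-1})$.
> 4. Set $z=b$ if $R_m>0$, and $z=a$ otherwise. For $i>m$, use $r_i=z$. End the round at the first $\ell\ge m$ with $R_\ell R_m\le0$ or $\ell=n$.
> 5. Let $k=\lceil\sqrt n\rceil$. At every step, obtain $p_i$ by rounding $r_i$ to an adjacent multiple of $1/k$, using fresh randomness and with mean $r_i$.

We analyze the algorithm without assuming that the intervals are correct.

**Proposition 3.** *Fix $N\ge4$, and start new rounds as long as more than $N$ steps remain. If the interval lengths obey a profile $U$, the expected calibration distance of the steps played is at most*
$$O(\Phi(U)+\log T)+\sum_{N<n\le T}n\cdot\Pr[I_{T-n+1}\text{ is incorrect}].$$

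Taking $N=4$ and predicting arbitrarily on the leftover steps gives the upper bound of Theorem 1.

### 5.1 The Cost of One Round

In this subsection, $x$, $r$ and $p$ are restricted to the $\ell$ steps of one round. We will use
$$b-a\le3w,\qquad w\sqrt n\ge1,\qquad (b-a)/\lambda\le\sqrt n.$$

**Lemma 4.** *If the interval is correct, then $\mathsf{smCE}(x,r)\le6w\sqrt n$.*

*Proof.* **The final residual.** We first show that $|R_\ell|\le3w\sqrt n$. If $R_\ell R_m\le0$, then $|R_\ell|\le1$ and we are done. Otherwise $\ell=n$, and $R_m$ and $R_n$ have the same nonzero sign.

Suppose that both are negative. If $a=0$, then $\varphi(s)\le s$ for $s\ge0$, so the residual stays nonnegative through step $m$. Hence $a=\alpha-w>0$, and
$$\sum_{i\le n}r_i\le an+(b-a)m\le\alpha n\le\sum_{i\le n}x_i.$$
This contradicts $R_n<0$.

Suppose that both are positive. If $b=\beta+w$, then $\sum_ir_i\ge bn-(b-a)m\ge\beta n\ge\sum_ix_i$, again a contradiction. So $b=1<\beta+w$. Then $\alpha\le1-\beta<w$, which gives $a=0$ and $3w\ge1$.

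For $0\le s\le\sqrt n$ we now have $s+1-\varphi(s)=s(1-1/\sqrt n)+1\le\sqrt n$, so $R_m\le\sqrt n$. The residual cannot grow while $r_i=1$. Thus $R_n\le\sqrt n\le3w\sqrt n$.

**A Riemann sum.** Fix $f\in\mathcal F$ and let $F(s)=\int_0^sf(\varphi(u))\,du$. Since $F'$ is $\lambda$-Lipschitz, for $i\le m$ we have
$$f(r_i)(x_i-r_i)=F'(R_{i-1})(R_i-R_{i-1})\le F(R_i)-F(R_{i-1})+\tfrac\lambda2(x_i-r_i)^2.$$
The later steps contribute $f(z)(R_\ell-R_m)$. Therefore
$$\sum_{i\le\ell}f(r_i)(x_i-r_i)\le|R_\ell|+\int_0^{R_m}\big[f(\varphi(u))-f(z)\big]du+\frac\lambda2\sum_{i\le m}(x_i-r_i)^2.$$

If $R_m\le0$, the integral vanishes, because $\varphi=a=z$ on the negative axis. If $R_m>0$, it is at most
$$\int_0^\infty(b-\varphi(u))\,du=\frac{(b-a)^2}{2\lambda}\le\tfrac32w\sqrt n.$$

If $a>0$, the last term is at most $\lambda m/2\le w\sqrt n/2$. If $a=0$, then $\beta\le2w$ and $b\le3w$, so $\sum_{i\le m}(x_i-r_i)^2\le\sum_{i\le m}(x_i+r_i)\le3wn$. In both cases the last term is at most $\frac32w\sqrt n$. Adding the three bounds proves the lemma. ∎

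**Lemma 5.** *Conditionally on the history at the start of the round, including its interval,*
$$\mathbb E[\mathsf{CalDist}(x,p)]\le O(w\sqrt n)+n\cdot\Pr[\text{the interval is incorrect}].$$

*Proof.* Let $v_j=j/k$, and assign step $i$ to the cell $[v_j,v_{j+1}]$ with $j=j(i):=\min\{\lfloor kr_i\rfloor,k-1\}$. Only $M\le(b-a)k+2\le8w\sqrt n$ consecutive cells can occur. Put $\xi_i=k(p_i-r_i)$. Given the past and $x_i$, this variable has mean zero and variance at most $1/4$.

In computing $\mathsf{smCE}(x,p)$ we may assume that $f$ is linear on every cell. Then $g_i(v)=f(v)(x_i-v)$ satisfies $|g_i''|\le2$ on a cell, so it is within $1/(4k^2)$ of its chord. With $j=j(i)$, this gives
$$g_i(p_i)\le g_i(r_i)+\frac1{4k^2}+\xi_i\Big[(f(v_{j+1})-f(v_j))(x_i-v_j)-\frac{f(v_{j+1})}k\Big].$$
Hence $\mathsf{smCE}(x,p)\le\mathsf{smCE}(x,r)+\frac14+\Xi$, where
$$\Xi=\frac1k\sum_j\bigg(\Big|\sum_{i:j(i)=j}\xi_i(x_i-v_j)\Big|+\Big|\sum_{i:j(i)=j}\xi_i\Big|\bigg).$$

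Whether step $i$ belongs to the round, and to which cell, is determined before that step. Each inner sum is therefore a martingale with second moment at most $\mathbb E[\ell_j]/4$, where $\ell_j$ counts the steps in cell $j$. By Cauchy–Schwarz,
$$\mathbb E[\Xi]\le\frac1k\sum_j\sqrt{\mathbb E[\ell_j]}\le\frac{\sqrt{Mn}}k\le\sqrt M.$$

At most $M+1$ values are predicted. If the interval is correct, Lemmas 1 and 4 bound the calibration distance by $C_0(6w\sqrt n+\Xi+M+2)$. If it is not, the distance is at most $n$. Taking expectations finishes the proof. ∎

### 5.2 Summing over Rounds

*Proof of Proposition 3.* A round that starts with $n$ steps left has $w\sqrt n\le U(n)/\sqrt n+1$. It leaves at most $n-\lfloor n/3\rfloor\le4n/5$ steps, so there are $O(\log T)$ rounds. Since $U(n)n^{-3/2}$ is nonincreasing,
$$\frac{U(n)}{\sqrt n}\le5\sum_{4n/5<n'\le n}\frac{U(n')}{n'^{3/2}}.$$
These ranges of $n'$ are disjoint for different rounds. Now apply Lemma 5 and subadditivity. ∎

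*Proof of the upper bound in Theorem 4.* With $n$ steps left, the forecaster builds its own interval. It is centered at the sum of the remaining means, has radius $\kappa+\sqrt{n\ln(2n)}$, and is intersected with $[0,n]$. By Hoeffding's inequality for the uncorrupted bits, it is incorrect with probability at most $n^{-2}$.

The profile $U(n)=\min\{n,\,2\kappa+2\sqrt{n\ln(2n)}\}$ has $\Phi(U)=O(\sqrt\kappa+\log^{3/2}T)$. Proposition 3 with $N=4$ gives the claim. ∎

## 6 Optimal Forecasters for Random Bits

> **Algorithm 2.** Let $n_0=T$. While $n_i\ge100$, set $m_i=\lceil n_i^{3/4}\rceil$ and $n_{i+1}=n_i-m_i$. Let $k$ be the first index with $n_k<100$. Batch $i<k$ consists of the $m_i$ steps that begin when $n_i$ steps remain.
>
> For $i=0,1,\dots$, compute $e_i=S_{T-n_i}/n_i$.
>
> - If $i=k$ or $|e_i|>\frac12$, set $\sigma=i$ and predict $\frac12$ for the rest of the game.
> - Otherwise, throughout batch $i$, predict a multiple $v_i$ of $1/m_i$ nearest to $\frac12+e_i$.

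**Proposition 6.** *Against any $\delta$-source, Algorithm 2 has expected calibration distance at most $\frac12\ln T+O(1+\delta^2T)$.*

The case $\delta=0$ is the upper bound of Theorem 2.

*Proof of the upper bound in Theorem 3.* Assume $\delta>0$ and let $N=\lceil\delta^{-2}\ln T\rceil$. While more than $N$ steps remain, start rounds of Algorithm 1 with the intervals $[n/2-2\delta n,\,n/2+2\delta n]\cap[0,n]$. By the Azuma–Hoeffding inequality, each is incorrect with probability at most $2e^{-2\delta^2n}\le2T^{-2}$.

Proposition 3, with $U(n)=\min\{1,4\delta\}\,n$, bounds the cost of these rounds by $O(\delta\sqrt T+\log T)$. Then run Algorithm 2 afresh on the at most $\min\{N,T\}$ remaining steps. This costs $O(\log T+\delta^2N)=O(\log T)$. ∎

### 6.1 An Exact Repair

Define
$$\Lambda(x,p):=\sup_g\sum_tg(p_t-\tfrac12)(x_t-p_t),$$
where $g$ ranges over the $1$-Lipschitz functions on $\mathbb R$ with $g(0)=0$.

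**Lemma 7.** *Suppose that each value $v$ is predicted $N_v$ times, and that every $vN_v$ is an integer. Then $\mathsf{CalDist}(x,p)\le2\Lambda(x,p)+2|S_T|$.*

*Proof.* First suppose that $S_T=0$. Consider the multiset $\{p_t:x_t=1\}$ and the multiset with $vN_v$ copies of each $v$. They have equal size. Matching them in increasing order is an optimal transport, and by Kantorovich duality its cost is $\Lambda(x,p)$.

In the same way, match $\{p_t:x_t=0\}$ to the multiset with $(1-v)N_v$ copies of each $v$. This also costs $\Lambda(x,p)$. After both matchings, each $v$ holds $vN_v$ ones and $(1-v)N_v$ zeros, so the result is calibrated.

In general $S_T$ is an integer, and flipping $|S_T|$ outcomes makes it zero. This changes $\mathsf{CalDist}$ by at most $|S_T|$ and $\Lambda$ by at most $|S_T|/2$. ∎

### 6.2 Proof of Proposition 6

For $i<\sigma$, let $\Delta_i=e_{i+1}-e_i$. The change of the residual during batch $i$ is
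$$D_i=n_{i+1}e_{i+1}-n_ie_i=n_{i+1}\Delta_i-m_ie_i.$$
Fix $g$ as above and let $G(e)=\int_0^eg$. The Lipschitz property gives
$$g(e_i)\Delta_i\le G(e_{i+1})-G(e_i)+\tfrac12\Delta_i^2,\qquad |G(e)|\le\tfrac12e^2,\qquad|G(e)-eg(e)|\le\tfrac12e^2.$$
It follows that
$$g(e_i)D_i\le n_{i+1}G(e_{i+1})-n_iG(e_i)+\tfrac12m_ie_i^2+\tfrac12n_{i+1}\Delta_i^2.$$

Replacing $g(e_i)$ by $g(v_i-\frac12)$ changes the left side by at most $|D_i|/(2m_i)$. We sum over $i<\sigma$, using $e_0=0$, and apply Lemma 7 to these batches. Charging $1$ for each later step, we obtain
$$\mathsf{CalDist}(x,p)\le\sum_{i<\sigma}m_ie_i^2+\sum_{i<\sigma}n_{i+1}\Delta_i^2+\sum_{i<\sigma}\frac{|D_i|}{m_i}+n_\sigma(1+|e_\sigma|)^2.\tag{1}$$

Appendix B shows that each of the first two sums has expectation at most $\frac14\ln T+O(1+\delta^2T)$, and that the other two terms have expectation $O(1+\delta^2T)$. This proves the proposition. ∎

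## 7 Proof of the Lower Bounds

### 7.1 Moving the Mean

Our adversaries draw $x_t\sim\mathsf{Bernoulli}(\mu_t)$ with fresh randomness. For $t\le T+1$, the mean $\mu_t\in[0,1]$ is a function of the first $t-1$ outcomes and predictions. The last mean $\mu_{T+1}$ is used only in the analysis.

**Lemma 8.** *Against such an adversary, every forecaster satisfies*
$$2\,\mathbb E[\mathsf{CalDist}(x,p)]\ge\mathbb E\sum_{t=1}^T(\mu_{t+1}-\mu_t)S_t.$$

*Proof.* The function $f(v)=\mu_{T+1}-v$ belongs to $\mathcal F$. Summation by parts gives
$$\sum_tf(p_t)(x_t-p_t)=\sum_t(\mu_t-p_t)(x_t-p_t)+\sum_t(\mu_{t+1}-\mu_t)S_t.$$
The first sum on the right has expectation $\sum_t\mathbb E(\mu_t-p_t)^2\ge0$. Apply Lemma 1. ∎

On a block of steps $t_0+1,\dots,t_0+m$, define the *probe* $y$ as follows. Start with $y_{t_0}=0$. Let $\tau$ be the first step of the block with $|S_\tau|\ge\sqrt m$, or $\tau=t_0+m+1$ if there is none. For $t$ in the block, set
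$$y_t=\begin{cases}S_t/\sqrt m,&t<\tau,\\2\,\mathrm{sgn}(S_\tau),&t\ge\tau.\end{cases}$$
Thus $|y_t|\le2$, and $y_t$ is known after step $t$.

**Lemma 9.** *Whatever the value of $S_{t_0}$,*
$$\sum_{t=t_0+1}^{t_0+m}(y_t-y_{t-1})S_t\ge\frac1{2\sqrt m}\sum_{t=t_0+2}^{t_0+m}(x_t-p_t)^2.$$

*Proof.* The steps before $\tau$ contribute
$$\sqrt m\sum_{t_0<t<\tau}y_t(y_t-y_{t-1})=\frac{\sqrt m}2\Big(y_{\tau-1}^2+\sum_{t_0<t<\tau}(y_t-y_{t-1})^2\Big)\ge0.$$
If $\tau$ lies beyond the block, then $y_t-y_{t-1}=(x_t-p_t)/\sqrt m$ for $t\ge t_0+2$, and the claim follows. Otherwise step $\tau$ contributes at least $\sqrt m$, since $|y_{\tau-1}|<1$, and later steps contribute zero. The right side of the claim is at most $\sqrt m/2$. ∎

*Proof of the lower bounds in Theorems 3 and 4.* Use the whole horizon as one block, and set $\mu_{t+1}=\frac12+\frac\delta4y_t$. This is a $\delta$-source, and $\mathbb E(x_t-p_t)^2\ge\mathbb E[\mu_t(1-\mu_t)]\ge3/16$. Lemmas 8 and 9 give $\Omega(\delta\sqrt T)$.

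For Theorem 4, leave the first $T-\kappa$ bits unchanged. On the block of the last $\kappa$ steps, redraw the bits using $\mu_{t+1}=\frac12+\frac18y_t$. The same calculation gives $\Omega(\sqrt\kappa)$.

Both models include fair bits, so Theorem 2 supplies the $\Omega(\log T)$ terms. For bounded $T$, use instead $\mathbb E|S_T|\ge\frac12$. ∎

### 7.2 Proof of the Lower Bound in Theorem 1

**Choosing the scales.** Let $J=\lfloor\log_2T\rfloor-1$. Put $\rho_0=U(1)$, and $\rho_j=U(2^j)-U(2^{j-1})$ for $1\le j\le J$. Then $0\le\rho_j\le2^j$. Grouping the terms of $\Phi$ dyadically gives
$$\Phi(U)\le3\sum_{j\le J}U(2^j)2^{-j/2}\le11\sum_{j\le J}\rho_j2^{-j/2}.$$

Let $j^*$ be the largest index with $\sum_{j\ge j^*}\rho_j2^{-j}\ge1$, or $0$ if there is none. If $j^*>0$, then
$$\sum_{j<j^*}\rho_j2^{-j/2}\le3\cdot2^{j^*/2}\le3\sum_{j\ge j^*}\rho_j2^{-j/2}.$$
Hence the set $\mathcal J=\{j^*\le j\le J:\rho_j\ge256\}$ satisfies
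$$\sum_{j\in\mathcal J}\rho_j2^{-j}\le2,\qquad\sum_{j\in\mathcal J}\rho_j2^{-j/2}\ge\frac{\Phi(U)}{44}-O(1).\tag{2}$$
If $\mathcal J$ is empty there is nothing to prove. Otherwise $T\ge512$, and $2^j\ge256$ for every $j\in\mathcal J$.

**The adversary.** For $j\in\mathcal J$, block $j$ consists of the $m_j=2^j/8$ steps $t$ with $2^j\le T-t<\frac98\,2^j$. The blocks are disjoint. Call a block *live* if $\mu_t\in[\frac13,\frac23]$ at its first step.

Set $\mu_1=\lfloor T/2\rfloor/T$ and $\mu_{T+1}=\mu_T$. For $t<T$, set
$$\mu_{t+1}=\mu_t-\frac{x_t-\mu_t}{T-t}+d_t,\tag{3}$$
with $d_t$ specified below. The *planned total* $H_t=x_1+\dots+x_t+(T-t)\mu_{t+1}$ then satisfies
$$H_0=\lfloor T/2\rfloor,\qquad H_t=H_{t-1}+(T-t)d_t\quad(t<T).$$

Outside live blocks, $d_t=0$. In a live block $j$ with probe $y$, let
$$d_t=\eta_j(y_t-y_{t-1}),\qquad\eta_j=\rho_j2^{-j}/100.$$
At the last step of the block, add to $d_t$ a correction that rounds $H_t$ to an integer, upward if $S_t\ge0$ and downward otherwise. The correction has magnitude less than $2^{-j}$, and its product with $S_t$ is nonnegative.

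With $n=T-t+1$, the adversary announces
$$I_t=\big[n\mu_t-\tfrac12U(n),\;n\mu_t+\tfrac12U(n)\big]\cap[0,n].$$

**The means stay in $[0,1]$.** During a live block $j$, the mean moves from its initial value by at most
$$m_j2^{-j}+2\eta_j+2^{-j}\le\tfrac18+\tfrac1{50}+\tfrac1{256}<\tfrac16.$$
It therefore lies in $[\frac16,\frac56]$ throughout the block and immediately after it.

Outside live blocks, $n\mu_t$ is an integer, and (3) describes a draw without replacement from an urn with $n\mu_t$ ones among $n$ balls. So the mean remains in $[0,1]$. In particular $x_T=\mu_T$, and the final number of ones is $H_{T-1}$.

**The intervals are correct.** We have
$$x_t+\dots+x_T-n\mu_t=H_{T-1}-H_{t-1}=\sum_{t\le s<T}(T-s)d_s.$$
Only blocks with $2^j\le n$ contribute. In block $j$, the weights $T-s$ are positive, decreasing and at most $\frac982^j$. Any sum of consecutive probe increments has magnitude at most $4$.

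By summation by parts, any final segment of the block contributes at most $\frac982^j\cdot4\eta_j+1\le\rho_j/2$ in magnitude. These bounds add up to at most $U(n)/2$, as required.

**Each block is likely to be live.** At the first step $t$ of a block, (2) gives
$$\big|\mu_1-\tfrac12\big|+\Big|\sum_{s<t}d_s\Big|\le\tfrac1{1024}+\sum_{j\in\mathcal J}(2\eta_j+2^{-j})<0.05.$$
The martingale $\sum_{s<t}(x_s-\mu_s)/(T-s)$ has variance at most $\sum_{n>256}1/(4n^2)\le1/1024$. By Chebyshev's inequality, its magnitude is at most $0.1$ with probability at least $0.9$. In that case the block is live.

**The adversary's earnings.** In a live block, $(x_t-p_t)^2$ has conditional mean at least $\mu_t(1-\mu_t)\ge1/8$. Lemma 9 gives
$$\mathbb E\sum_{t\in\text{block }j}d_tS_t\ge0.9\cdot\eta_j\cdot\frac{m_j-1}{16\sqrt{m_j}}=\Omega(\rho_j2^{-j/2}).$$
At every step, $\mathbb E[(x_t-\mu_t)S_t]=\mathbb E[\mu_t(1-\mu_t)]\le\frac14$. Substituting (3) into Lemma 8 and using (2), we conclude that
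$$2\,\mathbb E[\mathsf{CalDist}(x,p)]\ge\Omega\Big(\sum_{j\in\mathcal J}\rho_j2^{-j/2}\Big)-\sum_{t<T}\frac1{4(T-t)}\ge\Omega(\Phi(U))-O(\log T).\qquad∎$$

### 7.3 Proof of the Lower Bound in Theorem 2

We may assume that $T$ is large. Write $\epsilon_t=p_t-\frac12$ and $h(\epsilon)=\epsilon^2/(\frac12+|\epsilon|)$.

**A test that loses no constant.** For $x\in\{0,1\}$ and $|\epsilon|\le\frac12$, let
$$\psi_x(\epsilon)=-\frac{\epsilon}{\frac12+|\epsilon|}\Big(x-\frac12-\epsilon\Big).$$
For $\epsilon\ge0$ we have $\psi_0(\epsilon)=\epsilon$ and $\psi_1(\epsilon)=\epsilon-\epsilon/(\frac12+\epsilon)$. Both have derivative in $[-1,1]$. Since $\psi_x(-\epsilon)=\psi_{1-x}(\epsilon)$, both functions are $1$-Lipschitz.

Every calibrated $q$ satisfies $\sum_t\psi_{x_t}(q_t-\frac12)=0$. Hence $\mathsf{CalDist}(x,p)\ge\sum_t\psi_{x_t}(\epsilon_t)$, and on fair bits
$$\mathbb E[\mathsf{CalDist}(x,p)]\ge\sum_t\mathbb E\,h(\epsilon_t).\tag{4}$$

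**A martingale multiplier.** Let $N=\lceil\ln^4T\rceil$. Put $c_t=4/(T-t+1)$ for $t\le T-N$, and $c_t=0$ afterward. Define $M_t=\sum_{s\le t}c_s(x_s-\frac12)$. Since $\epsilon_t$ is independent of $x_t,\dots,x_T$,
$$\sum_t\mathbb E[M_{t-1}\epsilon_t]+\mathbb E[M_TS_T]=\sum_t\frac{c_t}4\ge\ln\frac TN-O(1).\tag{5}$$

For all real $M$ and all $|\epsilon|\le\frac12$,
$$M\epsilon\le h(\epsilon)+M^2/8+|M|^3/4.$$
Indeed, if $|\epsilon|\ge|M|$, then $M\epsilon\le\epsilon^2\le h(\epsilon)$. Otherwise use the AM–GM bound $M\epsilon\le h(\epsilon)+(\frac12+|\epsilon|)M^2/4$.

Let $\bar n=\max\{T-t+1,N\}$. Then $\mathbb EM_{t-1}^2\le4/\bar n$, and Khintchine's inequality gives $\mathbb E|M_{t-1}|^3=O(\bar n^{-3/2})$. Together with (4), this yields
$$\sum_t\mathbb E[M_{t-1}\epsilon_t]\le\mathbb E[\mathsf{CalDist}(x,p)]+\tfrac12\ln\frac TN+O(1).\tag{6}$$

Hoeffding's inequality gives $\Pr[|M_T|>1/\ln T]\le2e^{-(\ln T)^2/8}$. Since $|M_TS_T|=O(T\log T)$ always holds, and $|S_T|\le\mathsf{CalDist}(x,p)$, we get
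$$\mathbb E[M_TS_T]\le\frac{\mathbb E[\mathsf{CalDist}(x,p)]}{\ln T}+O(1).$$
Combining this with (5) and (6) gives
$$\Big(1+\frac1{\ln T}\Big)\mathbb E[\mathsf{CalDist}(x,p)]\ge\tfrac12\ln\frac TN-O(1).$$
Therefore $\mathbb E[\mathsf{CalDist}(x,p)]\ge\frac12\ln T-2\ln\ln T-O(1)$. ∎

## Appendix A. Basic Facts about the Calibration Distance

*Proof of Lemma 2.* A calibrated $q$ has $\sum_tq_t=\sum_tx_t$, so $|S_T|\le\|p-q\|_1\le T$. A concatenation of calibrated vectors is calibrated, which gives subadditivity.

The calibrated vectors are exactly those obtained by partitioning $[T]$ and averaging $x$ over each part. For a fixed partition, flipping one outcome moves this vector by exactly $1$ in $\ell_1$ norm. ∎

## Appendix B. Estimates for Section 6

We bound the four terms of (1). Note that $m_i\le n_i/2\le n_{i+1}$. For every nonincreasing function $\phi\ge0$,
$$\sum_{j<i}m_j\,\phi(n_j)\le\int_{n_i}^T\phi(u)\,du.\tag{7}$$
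Write $L_i=\ln(T/n_i)$. We will also use $\int_0^T\ln(T/u)\,u^{-1/2}du=4\sqrt T$, $\int_0^T\ln^2(T/u)\,du=2T$, and $\delta\sqrt T\le1+\delta^2T$.

Let $\mu_t$ be the conditional mean of $x_t$. For $i<k$, let $Y_i$ be the sum of $x_t-\mu_t$ over batch $i$, so that $\mathbb EY_i^2\le m_i/4$. For $i<\sigma$, the choice of $v_i$ gives
$$|n_{i+1}\Delta_i-Y_i|\le\delta m_i+\tfrac12.\tag{8}$$
Therefore $|e_i|\le Z_i:=|W_i|+A_i$ for all $i\le\sigma$, where
$$W_i=\sum_{j<i}\frac{Y_j}{n_{j+1}},\qquad A_i=\sum_{j<i}\frac{\delta m_j+\frac12}{n_{j+1}}=O(\delta L_i+n_i^{-3/4}).$$

**The first term.** We have $m_j/n_{j+1}^2=1/n_{j+1}-1/n_j+O(m_jn_j^{-9/4})$. Orthogonality of martingale increments and (7) give $\mathbb EW_i^2\le1/(4n_i)+O(n_i^{-5/4})$. Hence
$$\mathbb EZ_i^2\le\frac1{4n_i}+O\big(n_i^{-5/4}+\delta L_in_i^{-1/2}+\delta^2L_i^2\big).$$
By (7), $\sum_{i<k}m_i\,\mathbb EZ_i^2\le\frac14\ln T+O(1+\delta^2T)$.

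**The second term.** By (8), the contribution of batch $i$ has expectation at most
$$\frac{(\sqrt{m_i}/2+\delta m_i+\frac12)^2}{n_{i+1}}=m_i\Big(\frac1{4n_i}+O\big(n_i^{-5/4}+\delta n_i^{-1/2}+\delta^2\big)\Big).$$
By (7), the sum is again at most $\frac14\ln T+O(1+\delta^2T)$.

**The third term.** For $i<\sigma$, we have $|D_i|\le|Y_i|+\delta m_i+\frac12+m_iZ_i$. The contribution of batch $i$ thus has expectation
$$O\big(n_i^{-3/8}+\delta(1+L_i)\big)\le m_i\cdot O\big(n_i^{-9/8}+\delta(1+L_i)n_i^{-1/2}\big).$$
By (7), the sum is $O(1+\delta\sqrt T)$.

**The last term.** If $\sigma>0$, then $|e_{\sigma-1}|\le\frac12$ and
$$|\Delta_{\sigma-1}|\le\frac{|D_{\sigma-1}|+m_{\sigma-1}/2}{n_\sigma}\le\frac32.$$
Hence $|e_\sigma|\le2$ in all cases, and it remains to bound $\mathbb En_\sigma$.

For $i<k$, the event $\sigma\le i$ requires $A_i>\frac14$ or $\max_{j\le i}|W_j|>\frac14$. Viewed one step at a time, $W_i$ is a martingale whose squared increment bounds sum to $O(1/n_i)$. The maximal Azuma inequality therefore bounds the probability of the second event by $2e^{-\Omega(n_i)}$. Using (7) once more,
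$$\mathbb En_\sigma\le100+\sum_{i<k}m_i\Pr[\sigma\le i]\le100+\sum_{i<k}m_i\big(16A_i^2+2e^{-\Omega(n_i)}\big)=O(1+\delta^2T).\qquad∎$$
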